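# Multi-threshold Change Planes in Polynomial Time: Estimation Theory under Arbitrary Designs and Applications in Subgroup Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-threshold change plane model divides subjects into subgroups by parallel hyperplanes with an unknown normal direction. Existing guarantees for it rely on a global non-convex search or on a consistent initial estimate of that direction. We show that, for any fixed bound on the number of thresholds, the regression function can be estimated in polynomial time, from polynomially many observations, under every design. The responses are required to be independent, with bounded fourth moments and a constant unknown variance. More generally, the variance may be a quadratic function of the mean whose leading coefficient is not $-1$. For covariates and coefficients of bounded norm, the method extends to Poisson regression, binomial regression with at least two trials, and Cox regression with censoring independent of the covariates. In the linear model with a smooth bounded design and separated, non-vanishing jumps, it also recovers the number of subgroups and the planes. For statistical query procedures, we prove that the polynomial exponent must grow linearly with the number of thresholds and that the excluded variance function is intractable. Our convergence rates are slower than those of exhaustive least squares.

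## 1 Introduction

Personalized medicine depends on finding groups of patients whose outcomes respond differently to treatment and to other covariates. A change plane model describes such groups through a linear score. Fan, Song and Lu (2017) used one threshold on the score to test for a subgroup with an enhanced treatment effect. Li, Li and Jin (2018) allowed an unknown number of thresholds, so that the subgroups are slabs between parallel planes and each has its own regression coefficients.

The statistical theory for a single plane is well developed. Seo and Linton (2007) studied smoothed least squares, and Kang et al. (2022) derived the limit law of unsmoothed least squares. Mukherjee, Banerjee and Ritov (2021) obtained minimax rates in growing dimension for a piecewise constant mean. These results concern global minimizers of non-convex criteria. Lee et al. (2021) compute such a minimizer by mixed integer programming, which carries no polynomial time guarantee. With several thresholds, the splitting stage of Li, Li and Jin (2018) is justified once a consistent estimate of the direction is available. They leave open how to compute one. They also identify algorithms and theory for generalized linear and hazard models as an unsolved task.

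Polynomial time guarantees are available for some related problems. Blum et al. (1998) learn a halfspace from randomly flipped labels under any design, which corresponds to one threshold and two constant means. Diakonikolas, Li and Voloshinov (2020) treat segmented regression on rectangles in a fixed number of known coordinates. Kanj and Lee (2026) treat continuous piecewise linear functions under distributional assumptions. Vidal et al. (2003) and Henrion, Korda and Lasserre (2023) represent discontinuous functions through polynomials in the covariates and the response, with guarantees for noiseless data. We know of no published polynomial time guarantee for noisy change plane regression with unknown subgroup slopes under a general design. Geometry matters here: for two crossing planes and noiseless binary labels, the recent algorithm of Alman, Patel and Servedio (2026) takes time $2^{\tilde O(\sqrt d)}$ in dimension $d$.

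Our contribution has three parts.

First, we show that two moments of the response suffice for any fixed number $s$ of parallel planes (Theorem 1). With $p$ regressors and $d$ grouping variables, mean squared error $\epsilon$ is reached with sample size and time $\{(p+1)(d+1)\}^{O(s)}\epsilon^{-O(1)}$. We assume independent responses, bounded fourth moments and a constant or suitable quadratic variance function. The design is arbitrary, the error law may be skewed and may change with the covariates, and no initial value is used. Under additional regularity conditions we recover the direction, the thresholds and their number (Theorem 3).

Second, for covariates and coefficients of bounded norm, we extend the guarantee to a range of generalized linear and hazard models (Theorem 2).

Third, we show within the statistical query model that neither the exponent $O(s)$ nor the restriction on the variance function can be removed (Theorem 4).

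The new ingredient is a pointwise inequality, built on the parallelism of the planes. It shows that, on any set of subjects with unequal means, the first two moments of the response are correlated with an explicit family of features. The other tools are borrowed. We rescale features by the transform of Forster (2002), as Diakonikolas, Kane and Tzamos (2021) did for noisy halfspaces. We refine the level sets of a predictor as in boosting by branching programs (Mansour and McAllester, 2002; Kalai, 2004) and in multicalibration (Jung et al., 2021; Globus-Harris et al., 2023).

Section 2 explains the idea for one threshold. Section 3 gives the general procedure and its properties. Section 4 treats other types of outcome, Section 5 gives the lower bounds, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, and $\otimes$ for the tensor product. The average over $i$ in a finite set $S$ is $\operatorname{avg}_S$. The constant $C$ may change from line to line. Running time means the expected number of arithmetic operations, including square roots and evaluations of the statistic $T$ below.

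## 2 Single threshold change plane (SCPL)

Suppose that $Y_i$ has constant variance and mean $\eta_i$, where $\eta_i=x_i^\top\beta_0$ if $z_i^\top\theta\le a_1$ and $\eta_i=x_i^\top\beta_1$ otherwise. Let $S$ be a set of subjects on which $\eta_i$ is not constant. For $l=0,1$, put

$$
c_{il}=1-\frac{(x_i^\top\beta_l-\eta_i)^2}{|S|^{-1}\sum_{i'\in S}(x_i^\top\beta_l-\eta_{i'})^2}.
$$

Then $c_{il}\le1$, with equality when $l$ is the subgroup of subject $i$. Hence any $b_i\in[-1,1]$ with the sign of $z_i^\top\theta-a_1$ satisfies

$$
(b_i^2-b_i)c_{i0}+(b_i^2+b_i)c_{i1}\ \ge\ 2b_i^2. \tag{1}
$$

Moreover, $c_{il}$ is a linear combination of $EY_i$ and $EY_i^2$, each centered over $S$. Its coefficients are rational functions of $x_i$ with positive denominators. After clearing denominators, (1) says that a polynomial of low degree in the covariates is correlated with $(Y_i,Y_i^2)$. Such a correlation can be sought without knowing $\beta_0$, $\beta_1$ or $\theta$.

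The correlation may be very small if most subjects lie near the plane. The following published result removes this difficulty.

**Lemma 1** (Forster decomposition; Diakonikolas, Kane and Tzamos, 2021; Diakonikolas, Tzamos and Kane, 2023). *Let $\phi_i\in\mathbb R^D$, $i\in S$, be nonzero vectors. In time polynomial in $|S|$ and $D$, one can find a subspace $V$ of dimension $r\ge1$ and an invertible linear map $A:V\to\mathbb R^r$ with the following properties. The set $S'=\{i\in S:\phi_i\in V\}$ has size at least $r|S|/D$, and the unit vectors $\xi_i=A\phi_i/\|A\phi_i\|$, $i\in S'$, satisfy*

$$
\frac1{2r}I_r\ \preceq\ \operatorname{avg}_{S'}\xi_i\xi_i^\top\ \preceq\ \frac2r I_r. \tag{2}
$$

We set $\xi_i=0$ for $i\in S\setminus S'$. The algorithm of the second reference is randomized. Its output can be checked, so we repeat it until it succeeds.

## 3 Multi-threshold change planes (MCPL)

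### 3.1 Model and estimation

Let $(x_i,z_i)\in\mathbb R^p\times\mathbb R^d$, $i=1,\dots,n$, be fixed design points, with $n\ge3$. The two vectors may share coordinates. The responses $Y_i$ are independent, and the linear predictor is

$$
\eta_i=x_i^\top\beta_j\quad\text{if}\quad a_j<z_i^\top\theta\le a_{j+1},\qquad j=0,\dots,s_0. \tag{3}
$$

Here $\|\theta\|=1$ and $-\infty=a_0<a_1<\dots<a_{s_0}<a_{s_0+1}=\infty$. All parameters are unknown, including $s_0\ge0$. We are given only an upper bound $s\ge\max(s_0,1)$.

The procedure estimates $\tau_i=E\,T(Y_i)$ for a chosen statistic $T$ with values in $\mathbb R^k$. Each coordinate of $T(Y_i)$ is scaled to have second moment at most one, so $\tau_i\in[-1,1]^k$. There are two versions.

*Version I* is for the linear model. It uses $T(y)=(y,y^2)$ and $\chi_i=1$. The vector $\phi_i$ lists the monomials in $(x_i,z_i)$ of degree at most $2s+2$ in $x_i$ and at most $2s-1$ in $z_i$. Its dimension satisfies
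$$D\le(p+1)^{2s+2}(d+1)^{2s-1}.$$

*Version II* is for other outcomes and assumes $\|x_i\|\le1$. The vector $\phi_i$ lists the monomials in $z_i$ of degree at most $2s-1$, so $D\le(d+1)^{2s-1}$. It uses $\chi_i=(2^{-(r+1)/2}x_i^{\otimes r})_{r\ge0}$, which enters only through $\langle\chi_i,\chi_{i'}\rangle=(2-x_i^\top x_{i'})^{-1}$.

**The Weighting Stage.** Given a set $S$, apply Lemma 1 to $(\phi_i)_{i\in S}$ and define

$$
\Phi_i=3^{-1/2}(1,\ \xi_i,\ \xi_i\otimes\xi_i)\otimes\chi_i,\qquad
H_{ii'}=\frac{\langle\Phi_i,\Phi_{i'}\rangle}{|S|},\qquad i,i'\in S. \tag{4}
$$

Note that $\|\Phi_i\|\le1$.

**The Refining Stage.** Put

$$
e_n=(\log n/n)^{1/(k+4)},\qquad \kappa=e_n^2,\qquad \delta=1/\lceil1/e_n\rceil,\qquad R=\lceil\kappa^{-1}\log n\rceil.
$$

- *Step 0.* Declare all subjects active, with current values $t_i=0\in\mathbb R^k$.
- *Step 1.* Partition the active subjects into cells of equal current value. Compute (4) within each cell, and set $H_{ii'}=0$ across cells.
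- *Step 2.* Select each active subject independently with probability $\kappa$. For each selected subject, record $\hat\tau_i=t_i$, then read $Y_i$ and make the subject inactive.
- *Step 3.* For each subject still active, replace $t_i$ by
$$t_i+\kappa^{-1}\sum_{i'\text{ just selected}}H_{ii'}\{T(Y_{i'})-t_{i'}\}.$$
Clip each coordinate to $[-1,1]$. Then round it at random, without bias, to a neighboring multiple of $\delta$.
- *Step 4.* Carry out Steps 1–3 a total of $R$ times. Record $\hat\tau_i=t_i$ for any subject that remains.

In Version I, let $\hat\eta_i$ be the first coordinate of $\hat\tau_i$. Both versions run in time polynomial in $n$, $p$ and $D$.

**Remark 1.** The estimate $\hat\tau_i$ is recorded before $Y_i$ is read. To predict at a new point, we insert it at a uniformly random position in the sample and run the procedure until its estimate is recorded. For independent and identically distributed observations, exchangeability makes the prediction risk equal to the average in-sample risk with $n+1$ observations.

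### 3.2 Theoretical properties

Each version has its own condition on the response.

**Condition 1.** For every $i$, we have $EY_i=\eta_i$, $EY_i^4\le1$ and $\operatorname{Var}(Y_i)=v_0+v_1\eta_i+v_2\eta_i^2$. The constants $v_0,v_1,v_2$ are unknown, and $v_2\ne-1$. Write $K=1+(1+|v_1|)/|1+v_2|$.

**Condition 2.** We have $\|x_i\|\le1$ and $\|\beta_j\|\le B$. Each coordinate of $T(Y_i)$ has second moment at most one, and $E\,T(Y_i)=\tau(\eta_i)$ for a Lipschitz function $\tau$ on $[-B,B]$. There are functions $\alpha_0:\mathbb R\to\mathbb R$ and $\alpha:\mathbb R\to\mathbb R^k$, given by everywhere convergent power series, such that $L(\lambda,\eta)=\alpha_0(\lambda)+\alpha(\lambda)^\top\tau(\eta)$ satisfies

$$
L(\eta,\eta)=0,\qquad L(\lambda,\eta)\ge(\lambda-\eta)^2\qquad\text{for }\lambda,\eta\in[-B,B].
$$

**Remark 2.** Constant variance gives $K=2$ in Condition 1. Any known bound on $EY_i^4$ can be reduced to one by rescaling the response. Condition 1 bounds the means $\eta_i$, but it places no bound on $\|x_i\|$, $\|z_i\|$ or $\|\beta_j\|$. In Condition 2 the functions $\tau$, $\alpha_0$ and $\alpha$ need not be known. Neither condition restricts the subgroup sizes, the gaps between thresholds, or the number of subjects near a plane.

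**Theorem 1.** *Under model (3) and Condition 1, for every design, Version I satisfies*

$$
\frac1n\sum_{i=1}^nE(\hat\eta_i-\eta_i)^2\ \le\ CK\sqrt s\,D\Big(\frac{\log n}{n}\Big)^{1/6},
$$

*where $C$ is an absolute constant and $D\le(p+1)^{2s+2}(d+1)^{2s-1}$.*

**Theorem 2.** *Under model (3) and Condition 2, Version II satisfies*

$$
\frac1n\sum_{i=1}^nE\|\hat\tau_i-\tau(\eta_i)\|^2\ \le\ C\Big\{(d+1)^{2s-1}\Big(\frac{\log n}{n}\Big)^{1/(k+4)}\Big\}^{1/(s+1)}.
$$

*The constant $C$ depends only on $s$, $k$, $B$, $\alpha_0$, $\alpha$ and the Lipschitz constant of $\tau$.*

Conditioning on the covariates and using Remark 1 gives the random design version.

**Corollary 1.** *Let $(X_i,Z_i,Y_i)$ be independent and identically distributed, with any covariate law. Suppose that (3) and Condition 1 or 2 hold conditionally on the covariates, with fixed constants and functions. Then the bound of the corresponding theorem holds for the mean squared prediction error at an independent covariate vector.*

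The planes themselves are not identified under every design. To recover them we impose more structure. Write $X=(U^\top,Z^\top)^\top$, where $U$ contains the remaining covariates and may be discrete. For an independent $h\sim N(0,I_d)$, let $X^\rho$ be obtained from $X$ by replacing $Z$ with $Z+\rho h$.

**Condition 3.** There is $\Lambda\ge1$ such that:

(a) $\|X\|\le\Lambda$ almost surely, $\|\beta_j\|\le\Lambda$, and the thresholds are at least $1/\Lambda$ apart.

(b) For every $\rho>0$, the laws of $X$ and $X^\rho$ are within total variation distance $\Lambda\rho^2$.

(c) $W=Z^\top\theta$ has a density $f_W$. For $1\le j\le s_0$, the function
$$A_j(w)=E[\{X^\top(\beta_j-\beta_{j-1})\}^2\mid W=w]\,f_W(w)$$
is $\Lambda$-Lipschitz on $|w-a_j|\le1/\Lambda$, and $1/\Lambda\le A_j(a_j)\le\Lambda$.

Part (b) holds when the conditional density of $Z$ given $U$ has integrable second derivatives and its Laplacian has $L_1$ norm at most $\Lambda$. The numbers $A_j(a_j)$ also appear in the asymptotic variances of Li, Li and Jin (2018).

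Let $\hat\eta(\cdot)$ be the Version I predictor built from $n$ observations. Take $n$ further covariate vectors $X_i$ and independent vectors $h_i\sim N(0,I_d)$. Put

$$
\rho=n^{-1/14},\qquad b=\rho^{1/4},\qquad \omega_i=\frac{\{\hat\eta(X_i^\rho)-\hat\eta(X_i)\}^2}{n\rho}.
$$

- *Step 5.* Let $\hat\theta$ be a unit eigenvector for the largest eigenvalue of $\sum_i\omega_i(h_ih_i^\top-I_d)$. Set $\hat W_i=Z_i^\top\hat\theta$.
- *Step 6.* Call $\hat W_i$ heavy if $\sum_{i'}\omega_{i'}\mathbf 1(|\hat W_{i'}-\hat W_i|\le2b)>b$. Let $\hat a_1<\dots<\hat a_{\hat s}$ be a maximal set of heavy values with pairwise distances greater than $6b$.

**Theorem 3.** *Consider the setting of Corollary 1 under Conditions 1 and 3. There are an absolute constant $C$ and a constant $C_s$ depending only on $s$ such that the following holds for $n\ge C_s(K\Lambda D)^C$. With probability at least $1-C_sn^{-1/112}$, we have $\hat s=s_0$ and, if $s_0\ge1$,*

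$$
\|\hat\theta-\theta\|+\max_j|\hat a_j-a_j|\ \le\ 4n^{-1/56}
$$

*for one of the two equivalent orientations of the score $Z^\top\theta$.*

For fixed $s$, this supplies a consistent direction, which the splitting stage of Li, Li and Jin (2018) takes as its input, in time polynomial in $n$, $p$ and $d$.

## 4 Applications to Other Outcomes

We verify Condition 2 in four models, assuming $\|x_i\|\le1$ and $\|\beta_j\|\le B$. It is enough to obtain $L(\lambda,\eta)\ge c(\lambda-\eta)^2$ for some $c>0$, since $L$ and $T$ can be rescaled.

**Example 1** (Exponential families). Suppose that a canonical exponential family has three atoms $y_0<y_1<y_2$, with $P(Y=y_r)=m_re^{y_r\eta-\psi(\eta)}$ and $\psi$ finite near $[-B,B]$. Let $T$ consist of the three indicators. Choose $\vartheta\in(0,1)$ with $\vartheta y_0+(1-\vartheta)y_2=y_1$, and take

$$
L(\lambda,\eta)=e^{-\psi(\eta)}\big\{\vartheta e^{y_0(\eta-\lambda)}+(1-\vartheta)e^{y_2(\eta-\lambda)}-e^{y_1(\eta-\lambda)}\big\}.
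$$

Strict convexity of the exponential gives the required bound. This covers Poisson regression and logistic regression with a fixed number of at least two trials per subject.

**Example 2** (Quasi-likelihood). Let $EY=\mu=e^\eta$, with bounded fourth moments. Suppose that the variance $V(\mu)$ is a finite nonnegative combination of powers $\mu^r$ with $r\ge1$. Take $T=(Y,Y^2)$ and $m(\mu)=\mu^2+V(\mu)$. Since $m''\ge2$,

$$
L(\lambda,\eta)=m(e^\eta)-m(e^\lambda)-m'(e^\lambda)(e^\eta-e^\lambda)\ \ge\ (e^\eta-e^\lambda)^2.
$$

This covers negative binomial, gamma and inverse Gaussian regression with log link and unknown dispersion.

**Example 3** (Cox regression). Let the cumulative hazard be $H_0(t)e^\eta$, with $H_0$ unknown. Let censoring be independent of the failure time and the covariates, with unknown survival function $G$. Fix $t_1<t_2$ with $0<H_0(t_1)<H_0(t_2)<\infty$ and $G(t_2)>0$. Let $T$ indicate whether the observed time exceeds $t_1$ and $t_2$. With $u(\eta)=\exp\{-H_0(t_1)e^\eta\}$ and $r=H_0(t_2)/H_0(t_1)>1$, we have $\tau=(G(t_1)u,\ G(t_2)u^r)$. We may take

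$$
L(\lambda,\eta)=u(\eta)^r-u(\lambda)^r-r\,u(\lambda)^{r-1}\{u(\eta)-u(\lambda)\}.
$$

Theorem 2 then estimates each subject's probabilities of remaining at risk beyond $t_1$ and $t_2$.

**Example 4** (Errors without moments). Let $Y_i=\eta_i+\varepsilon_i$, where the errors have a common unknown law whose characteristic function is nonzero at $1/B$. Take $T=(\cos(Y/B),\sin(Y/B))$ and $L(\lambda,\eta)=1-\cos\{(\eta-\lambda)/B\}$.

A single binary response with a strictly monotone link does not satisfy Condition 2. Every $L(\lambda,\cdot)$ is then monotone or constant, so it has no strict interior minimum.

## 5 Computational Lower Bounds

We use the statistical query model of Kearns (1998). A procedure chooses $Q$ functions of $(Z,Y)$ adaptively, each with values in $[-1,1]$, and receives their expectations up to an error $\zeta$. It has *accuracy* $\epsilon$ over a class of models if, for every model and all admissible answers, its output satisfies $E_Z(\hat\eta-\eta)^2<\epsilon$ with probability at least $1/2$.

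**Theorem 4.** *Let $Z$ be uniform on $\{0,1\}^d$, let $X=(1,Z^\top)^\top$, and let $Y\in\{-1,1\}$ have conditional mean $\eta$ of the form (3).*

*(a) For $1\le s\le d$, accuracy $1/8$ over the models with $s$ thresholds and constant conditional variance requires $Q/\zeta^2\ge\frac12\binom ds-1$.*

*(b) For every integer $m\ge1$ there are $\epsilon_m,c_m>0$ such that, for all large $d$, accuracy $\epsilon_m$ over the models with three thresholds requires $Q/\zeta^2\ge c_md^{m+1}$.*

Part (a) is the classical sparse parity bound (Blum et al., 1994), read as a statement about change planes. It shows that the exponent of $d$ must be linear in $s$ for these procedures.

In part (b) the variance is $1-\eta^2$, so Condition 1 fails only because $v_2=-1$. Since $m$ is arbitrary, no statistical query procedure has cost polynomial in $d$ and $1/\epsilon$ in this case, even with independent covariates of known law.

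## 6 Discussion

For a fixed number of parallel planes, the usual assumption of constant variance is enough to avoid a global search over directions. The variance need not be known, because the procedure uses $Y^2$ only to distinguish subjects with different means.

The results are statements about tractability. The rate $n^{-1/6}$ is far from the nearly parametric rate of exhaustive least squares, and $D$ is large even for moderate $s$. We do not claim that the procedure is practical in its present form. The best rate attainable in polynomial time under arbitrary designs remains to be determined. Theorem 4 applies to statistical query procedures, and it does not settle the case of one threshold with a binary response.

## Supplementary Materials

### S.1 An inequality for parallel planes

In Sections S.1–S.3 we may assume $s_0=s$, by adding thresholds with equal coefficients on both sides. We may also move each threshold slightly to the right, without changing any membership, so that no score $w_i=z_i^\top\theta$ equals a threshold. Let $j(i)$ be the subgroup of subject $i$.

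Define

$$
g_l(w)=\Big(\frac1{w-a_l}-\frac1{w-a_{l+1}}\Big)\prod_{r=1}^s(w-a_r)^2,\qquad l=0,\dots,s,
$$

where fractions involving $a_0$ or $a_{s+1}$ are zero. Each $g_l$ is a polynomial of degree at most $2s-1$. The first factor is positive for $a_l<w<a_{l+1}$ and negative outside the closure of that interval. These factors telescope. Hence

$$
\sum_{l=0}^sg_l(w_i)=0,\qquad g_{j(i)}(w_i)>0,\qquad g_l(w_i)<0\quad\text{for }l\ne j(i). \tag{5}
$$

**Lemma 2.** *Suppose that $\sum_lb_l=0$ and $c_j=1$. Suppose also that $-1\le b_l\le0$ and $c_l\le1$ for $l\ne j$. Then*
$$\sum_l(b_l+b_l^2)c_l\ge\sum_lb_l^2.$$

*Proof.* Since $\sum_lb_l=0$, the difference between the two sides is $\sum_{l\ne j}(b_l+b_l^2)(c_l-1)$. Both factors in each term are nonpositive. ∎

The linear part of this inequality, with the weights (5), is analogous to the pointwise inequality of Córdoba and Córdoba (2003) for the fractional Laplacian.

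### S.2 Unequal means produce a correlation

For a nonempty set $S$ with features (4), and for $t\in[-1,1]^k$, put

$$
N_S(t)=\big\|\operatorname{avg}_S(\tau_i-t)\otimes\Phi_i\big\|.
$$

Write $t^{(1)}$ for the first coordinate of $t$.

**Lemma 3.** *The following bounds hold for all $S$ and $t$.*

*(a) In Version I under Condition 1, $\operatorname{avg}_S(\eta_i-t^{(1)})^2\le CK\sqrt s\,D\,N_S(t)$, with $C$ absolute.*

*(b) In Version II under Condition 2, $\operatorname{avg}_S\|\tau_i-t\|^2\le C\{D\,N_S(t)\}^{1/(s+1)}$, with $C$ as in Theorem 2.*

*Proof.* Let $\bar\tau=\operatorname{avg}_S\tau_i$, $\bar\eta=\operatorname{avg}_S\eta_i$ and $\nu=\operatorname{avg}_S(\eta_i-\bar\eta)^2$. One coordinate of $\Phi_i$ is a constant that is at least $6^{-1/2}$, and $\|\Phi_i\|\le1$. Therefore

$$
\|\bar\tau-t\|\le\sqrt6\,N_S(t),\qquad N_S(\bar\tau)\le4N_S(t). \tag{6}
$$

We now bound $\nu$ in terms of $N_S(\bar\tau)$, and may assume $\nu>0$.

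*The contrasts.* Under Condition 1, $\tau_i=(\eta_i,\ v_0+v_1\eta_i+(1+v_2)\eta_i^2)$. For every real $\lambda$, the loss $L(\lambda,\eta_i)=(\lambda-\eta_i)^2$ thus equals $\alpha_0(\lambda)+\alpha(\lambda)^\top\tau_i$, where

$$
\alpha_0(\lambda)=\lambda^2-\frac{v_0}{1+v_2},\qquad
\alpha(\lambda)=\Big(-2\lambda-\frac{v_1}{1+v_2},\ \frac1{1+v_2}\Big)^\top.
$$

Under Condition 2 the function $L$ is given. In both cases define

$$
q_l(x)=\alpha_0(x^\top\beta_l)+\alpha(x^\top\beta_l)^\top\bar\tau,\qquad q(x)=\prod_{l=0}^sq_l(x).
$$

The number $q_l(x_i)$ is the average of $L(x_i^\top\beta_l,\eta_{i'})$ over $i'\in S$, so $q_l(x_i)\ge\nu$. Put

$$
c_{il}=1-\frac{L(x_i^\top\beta_l,\eta_i)}{q_l(x_i)}
=-\frac{\alpha(x_i^\top\beta_l)^\top(\tau_i-\bar\tau)}{q_l(x_i)}. \tag{7}
$$

Then $c_{il}\le1$ and $c_{i,j(i)}=1$.

*The weights.* Let $G_{il}=q(x_i)g_l(w_i)$ in Version I and $G_{il}=g_l(w_i)$ in Version II. In each version $G_{il}$ is a linear function of $\phi_i$. With the notation of Lemma 1, there are therefore vectors $\gamma_l$ and a common constant $c_*>0$ such that

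$$
\gamma_l^\top\xi_i=\frac{c_*G_{il}}{\|A\phi_i\|}\quad(i\in S'),\qquad \sum_l\|\gamma_l\|^2=1.
$$

The normalization is possible because $G_{i,j(i)}>0$. Put $b_{il}=\gamma_l^\top\xi_i$ for all $i\in S$, so that $|b_{il}|\le1$. By (5), Lemma 2 applies to every subject. Together with Lemma 1, it gives

$$
\sum_l(b_{il}+b_{il}^2)c_{il}\ \ge\ \sum_lb_{il}^2,\qquad
\operatorname{avg}_S\sum_lb_{il}^2\ \ge\ \frac rD\cdot\frac1{2r}=\frac1{2D}. \tag{8}
$$

*Part (a).* Since $q_l$ divides $q$, the vector $-G_{il}\,\alpha(x_i^\top\beta_l)/q_l(x_i)$ is also a linear function of $\phi_i$. Hence there are matrices $\Gamma_l$ with

$$
\Gamma_l\xi_i=-b_{il}\,\frac{\alpha(x_i^\top\beta_l)}{q_l(x_i)},\qquad i\in S.
$$

As $|\bar\eta|\le1$ and $\nu\le1$, every real $\lambda$ satisfies

$$
\frac{\|\alpha(\lambda)\|}{(\lambda-\bar\eta)^2+\nu}
\le\frac{2|\lambda-\bar\eta|+K+1}{(\lambda-\bar\eta)^2+\nu}
\le\frac1{\sqrt\nu}+\frac{K+1}{\nu}\le\frac{3K}\nu.
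$$

Thus $\|\Gamma_l\xi_i\|\le(3K/\nu)|\gamma_l^\top\xi_i|$. Square this inequality, average over $S'$ and use both sides of (2). The result is $\|\Gamma_l\|\le(6K/\nu)\|\gamma_l\|$. By (7), (8) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\frac1{2D}&\le\operatorname{avg}_S\sum_l(1+\gamma_l^\top\xi_i)(\Gamma_l\xi_i)^\top(\tau_i-\bar\tau)\\
&\le\sqrt3\sum_l(1+\|\gamma_l\|)\|\Gamma_l\|\,N_S(\bar\tau)
\le\frac{12\sqrt{3(s+1)}\,K}{\nu}\,N_S(\bar\tau).
\end{aligned}
$$

Finally, $\operatorname{avg}_S(\eta_i-t^{(1)})^2\le\nu+2\|\bar\tau-t\|$. Part (a) follows from (6).

*Part (b).* Let $E_l(x)=-\alpha(x^\top\beta_l)\prod_{l'\ne l}q_{l'}(x)$. By (7),
$$q(x_i)c_{il}=E_l(x_i)^\top(\tau_i-\bar\tau).$$

Each coordinate of $E_l$ is an everywhere convergent power series in $x^\top\beta_0,\dots,x^\top\beta_s$. A monomial of degree $m$ in these forms is the inner product of $\chi_i$ with a vector of norm at most $\sqrt2(\sqrt2B)^m$. The series converges absolutely at radius $\sqrt2B$, uniformly over $\bar\tau\in[-1,1]^k$. Hence $E_l(x_i)=\Gamma_l\chi_i$ for a linear map with $\|\Gamma_l\|\le C$.

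Multiply the first inequality in (8) by $q(x_i)\ge\nu^{s+1}$ and average. This gives

$$
\frac{\nu^{s+1}}{2D}\le\operatorname{avg}_S\sum_l\{\gamma_l^\top\xi_i+(\gamma_l^\top\xi_i)^2\}(\Gamma_l\chi_i)^\top(\tau_i-\bar\tau)\le C\,N_S(\bar\tau).
$$

Since $\tau$ is Lipschitz, $\operatorname{avg}_S\|\tau_i-t\|^2\le C\nu+\|\bar\tau-t\|^2$. Part (b) follows from (6) and $N_S(t)\le2\sqrt k$. ∎

### S.3 Proofs of Theorems 1 and 2

Until the last paragraph of this proof, constants depend only on $k$.

Consider round $m$, just after Step 1. Let $\mathcal A_m$ be the active set, and let $\mathcal F_m$ record all randomization and all responses read so far. Given $\mathcal F_m$, the responses of active subjects are independent and have their original laws.

Put $r_i=\tau_i-t_i$, and let $\mathbf r$ be the matrix with rows $r_i^\top$, $i\in\mathcal A_m$. Write $t_S$ for the common current value in a cell $S$. Define

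$$
P_m=\|\mathbf r\|^2,\qquad
J_m=\operatorname{tr}(\mathbf r^\top H\mathbf r)=\sum_{\text{cells }S}|S|\,N_S(t_S)^2.
$$

Each block of $H$ is positive semidefinite with trace at most one. There are at most $(3/\delta)^k$ blocks. Consequently

$$
0\preceq H\preceq I,\qquad \operatorname{tr}H^2\le\operatorname{tr}H\le(3/\delta)^k,\qquad \sum_{i'}|H_{ii'}|\le1. \tag{9}
$$

Let $I_i$ indicate selection in this round, and put $u_i=I_i\{T(Y_i)-t_i\}/\kappa$. Given $\mathcal F_m$, the vectors $u_i$ are independent, with mean $r_i$ and $E\|u_i\|^2\le C/\kappa$.

Clipping cannot increase the distance to $\tau_i$. Unbiased rounding adds at most $k\delta^2/4$ to the expected squared distance. Subject $i$ contributes to $P_{m+1}$ only if $I_i=0$, so its conditional expected contribution is at most

$$
\Big\|r_i-\sum_{i'\ne i}H_{ii'}r_{i'}\Big\|^2+\frac C\kappa\sum_{i'}H_{ii'}^2+C\delta^2.
$$

All residuals are bounded by $2\sqrt k$. By (9), restoring the term $i'=i$ changes the first square by at most $CH_{ii}$. Also by (9), $\|(I-H)\mathbf r\|^2\le P_m-J_m$. Summing over $i$ yields

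$$
E(P_{m+1}\mid\mathcal F_m)\le P_m-J_m+\frac C{\kappa\delta^k}+C\delta^2|\mathcal A_m|.
$$

We have $P_1\le kn$ and $E|\mathcal A_m|=n(1-\kappa)^{m-1}$. Summing over rounds and inserting the tuning parameters gives

$$
\frac\kappa n\sum_{m=1}^REJ_m\ \le\ C\Big(\kappa+\frac R{n\delta^k}+\delta^2\Big)\ \le\ Ce_n^2. \tag{10}
$$

Let $\ell_S$ denote the left side of the relevant part of Lemma 3, evaluated at $t_S$. An active subject has its current value recorded with probability $\kappa$, independently of $\mathcal F_m$. At most one subject remains after round $R$ in expectation. The risk is therefore at most

$$
\frac\kappa n\,E\sum_{m=1}^R\sum_{\text{cells }S}|S|\,\ell_S+\frac Cn.
$$

The weights $\kappa|S|/n$ have expected total at most one. By (10), the corresponding weighted expectation of $N_S(t_S)^2$ is at most $Ce_n^2$. Hölder's inequality bounds the weighted expectation of $N_S(t_S)^a$ by $Ce_n^a$ for $0<a\le1$.

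Theorem 1 follows from Lemma 3(a) with $a=1$ and $k=2$. Theorem 2 follows from Lemma 3(b) with $a=1/(s+1)$. ∎

### S.4 Proof of Theorem 3

Write $u\lesssim v$ when $u\le C_s(\Lambda D\log n)^Cv$ with $C$ absolute, and note that $d\le D$. We take the constants in the sample size condition large enough that three things hold:

- the prediction risk in Corollary 1 is at most $\rho^2=n^{-1/7}$;
- $b<1/(12\Lambda)$;
- every quantity shown below to be $\lesssim\rho^{3/8}$ is at most $b/2$.

*The ideal increments.* Let $\eta(\cdot)$ be the piecewise linear function in (3). Let $j$ and $j'$ be the subgroups of $X$ and $X^\rho$. Put

$$
\Delta=\hat\eta(X^\rho)-\hat\eta(X),\qquad \Delta^0=X^\top(\beta_{j'}-\beta_j),\qquad g=\theta^\top h.
$$

The variable $\Delta^0$ depends on $h$ only through $g$. Let $\mathcal W_l$ be the event $|W-a_l|<1/(2\Lambda)$.

If $\rho|g|<1/(2\Lambda)$, at most one threshold is crossed, and $\Delta^0=0$ outside $\bigcup_l\mathcal W_l$. In that case $E\{(\Delta^0)^2\mathbf 1(\mathcal W_l)\mid g\}$ is the integral of $A_l$ over an interval of length $\rho|g|$ with endpoint $a_l$. For other values of $g$, we use $|\Delta^0|\le2\Lambda^2$ and $1\le2\Lambda\rho|g|$. Thus for every $g$,

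$$
\begin{aligned}
\big|E\{(\Delta^0)^2\mathbf 1(\mathcal W_l)\mid g\}-\rho|g|A_l(a_l)\big|&\lesssim\rho^2g^2,\\
\big|E\{(\Delta^0)^2\mid g\}-\rho|g|\bar A\big|&\lesssim\rho^2g^2,
\end{aligned} \tag{11}
$$

where $\bar A=\sum_lA_l(a_l)$.

The component of $h$ orthogonal to $\theta$ is independent of $(\Delta^0,g)$, so
$$E\{(\Delta^0)^2(hh^\top-I_d)\}=E\{(\Delta^0)^2(g^2-1)\}\,\theta\theta^\top.$$
Put $c_0=\sqrt{2/\pi}=E|g|=E\{|g|(g^2-1)\}$. Then (11) gives

$$
\big\|\rho^{-1}E\{(\Delta^0)^2(hh^\top-I_d)\}-c_0\bar A\,\theta\theta^\top\big\|\lesssim\rho. \tag{12}
$$

*The estimated increments.* We have

$$
\Delta-\Delta^0=(\hat\eta-\eta)(X^\rho)-(\hat\eta-\eta)(X)+(X^\rho-X)^\top\beta_{j'}.
$$

Condition 1 gives $|\eta(X)|\le1$ almost surely. By Condition 3(b), the event $|\eta(X^\rho)|>1$ has probability at most $\Lambda\rho^2$, and on it we use $|\Delta-\Delta^0|\le2+2\Lambda^2$. Off this event, Condition 3(b) bounds the expected square of the first term by $\rho^2+4\Lambda\rho^2$. Hence $E(\Delta-\Delta^0)^2\lesssim\rho^2$.

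By (11), $E(\Delta^0)^2\lesssim\rho$. With $\omega_i^0=(\Delta_i^0)^2/(n\rho)$, the Cauchy–Schwarz inequality gives $E\sum_i|\omega_i-\omega_i^0|\lesssim\rho^{1/2}$.

The sums $\sum_i\omega_i^0(h_ih_i^\top-I_d)$ and $\sum_i\omega_i^0\mathbf 1(|W_i-a_l|<1/(2\Lambda))$ have independent terms. Their root mean square fluctuations are $\lesssim1/(\rho\sqrt n)\le\rho$. Also, $\max_i\|h_i\|\lesssim1$ with probability at least $1-1/n$. By (11), (12) and Markov's inequality, with probability at least $1-C_s\rho^{1/8}$ this last bound holds and the three quantities

$$
\sum_i|\omega_i-\omega_i^0|,\qquad
\Big\|\sum_i\omega_i(h_ih_i^\top-I_d)-c_0\bar A\,\theta\theta^\top\Big\|,\qquad
\max_l\Big|\sum_{i:\,|W_i-a_l|<1/(2\Lambda)}\omega_i^0-c_0A_l(a_l)\Big|
$$

are all $\lesssim\rho^{3/8}$. We work on this event.

*Recovery.* If $s_0=0$, all $\omega_i^0$ vanish. No value is heavy, so $\hat s=0$.

If $s_0\ge1$, then $\bar A\ge1/\Lambda$. The Davis–Kahan inequality gives $\|\hat\theta-\theta\|\lesssim\rho^{3/8}$ for one orientation. It follows that $|\hat W_i-W_i|+\rho\|h_i\|\le b$ for every $i$. Hence each $i$ with $\omega_i^0>0$ has $\hat W_i$ within $b$ of the threshold that it crosses.

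The ideal weight at each threshold is at least $c_0/\Lambda-b/2>2b$, while $\sum_i|\omega_i-\omega_i^0|\le b/2$. So every threshold has a heavy value within distance $b$, and every heavy value is within $3b$ of a threshold. The thresholds are more than $12b$ apart. Step 6 therefore selects exactly one value for each of them. Since $b=n^{-1/56}$ and $\rho^{1/8}=n^{-1/112}$, the theorem follows. ∎

### S.5 Proof of Theorem 4

We start with the standard orthogonality argument. Suppose that a class contains $F$ mutually orthogonal regression functions with common squared norm $\epsilon_0\le1$.

Answer each query $f$ by its expectation under $\eta=0$ whenever that answer is admissible. The error of this answer is $E\{\eta(Z)f_1(Z)\}$, where $f_1(z)=\{f(z,1)-f(z,-1)\}/2$. By Bessel's inequality, the answer is inadmissible for at most $\zeta^{-2}$ of the $F$ functions. An output is within squared distance less than $\epsilon_0/2$ of at most one function. For a uniformly chosen function, the success probability is thus at most $(Q\zeta^{-2}+1)/F$. Accuracy $\epsilon_0/2$ requires

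$$
Q/\zeta^2\ge F/2-1. \tag{13}
$$

*Part (a).* For each set $J$ of $s$ coordinates, take $\eta(z)=\frac12(-1)^{\sum_{r\in J}z_r}$. This is a model with $s$ thresholds and conditional variance $3/4$. These $\binom ds$ functions are orthogonal, and (13) applies with $\epsilon_0=1/4$.

*Part (b).* We first construct a nonzero model with three thresholds that is uncorrelated with every function of $m$ covariates.

For odd $\ell$ and $t\in\{-1,1\}^{2\ell}$, let $u(t)$ and $w(t)$ be the sums of the first and last $\ell$ coordinates. Sherstov (2013, Theorem 1.10 of the arXiv version) proved that a polynomial that is positive when $u,w>0$ and negative otherwise has degree $\Omega(\log\ell)$. Choose $\ell>m$ so that this degree exceeds $m$.

By Gordan's theorem there is a nonzero rational-valued $\psi(t)$ that is orthogonal to all polynomials of degree at most $m$, nonnegative when $u,w>0$, and nonpositive elsewhere. Define

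$$
\eta_0(t)=\begin{cases}u(t)/\ell,&w(t)>0,\\-1,&w(t)<0.\end{cases}
$$

Then $\psi/\eta_0$ is nonnegative, and after scaling it is integer-valued. List the points $t$ with these multiplicities as $t(I)$, $I\in\mathbb Z_N$. For uniform $I$,

$$
E\big[\eta_0\{t(I)\}\mid t_r(I),\ r\in J\big]=0\qquad\text{whenever }|J|\le m. \tag{14}
$$

To pass to independent covariates, we use the following theorem on private computation (Ben-Or, Goldwasser and Wigderson, 1988; Asharov and Lindell, 2017). Suppose that $2\ell>2m$ parties hold inputs from finite sets and that each is to receive a prescribed function of all inputs. Then there is a protocol with finitely many rounds of pairwise messages that has these properties:

1. Each party has an independent seed, uniform on a finite set. Its *view* consists of its input, its seed and the messages it receives, and ranges over a finite set.
2. The messages a party sends are determined by its input, its seed and earlier received messages. Its output is determined by its view and is always correct.
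3. Given all inputs, the joint law of the views of any $m$ or fewer parties depends only on their own inputs and outputs.

Give the parties independent uniform inputs $I_r\in\mathbb Z_N$. Put $I=\sum_rI_r$, and let party $r$ receive $t_r(I)$. Any $m$ inputs are independent of $I$. By property 3 and (14), $\eta_0\{t(I)\}$ is orthogonal to every function of $m$ views.

We encode views by indicators and check them pairwise, following Ishai et al. (2007). Introduce one binary variable for each party and each possible view, and let $M$ be the total number of variables. It depends only on $m$. Let $\mathcal C\subset\{0,1\}^M$ be defined by two kinds of equation:

- The indicators of each party sum to one.
- For each ordered pair of parties and each possible message sequence, the indicators of views that send it and the indicators of views that receive it have equal sums.

Write these equations as $L_r(z)=0$, $r=1,2,\dots$. Each $L_r$ is affine and integer-valued, with $|L_r|\le M$ on the cube. By induction over the rounds, points of $\mathcal C$ correspond bijectively to choices of inputs and seeds. The uniform law on $\mathcal C$ is therefore the law of the views.

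On $\mathcal C$, each output is a sum of indicators with coefficients $\pm1$. Thus $u$ and $w$ extend to linear functions of $z$, with $|w|\le M$ on the cube. Let $\eta_*=\eta_0$ on $\mathcal C$ and $\eta_*=0$ elsewhere. Any $m$ coordinates concern at most $m$ views. Under the uniform law on the cube, $\eta_*$ therefore has conditional mean zero given any $m$ coordinates. It is nonzero and bounded by one.

Now consider the score
$$W=w(z)+\sum_{r\ge1}(4M)^rL_r(z).$$
On $\mathcal C$ we have $W=w$, so $0<|W|\le M$. Off $\mathcal C$, let $r$ be the largest index with $L_r\ne0$. Then
$$|W|\ge(4M)^r-M\sum_{r'=0}^{r-1}(4M)^{r'}>2M.$$
So $\eta_*$ has the form (3), with thresholds $-2M,0,2M$ on $W$ and successive pieces $0,\ -1,\ u/\ell,\ 0$. The constant term and the scale of $W$ are absorbed into the thresholds.

Finally, for large $d$ choose a prime $q\ge M$ with $d/(2M)\le q\le d/M$. Form $M$ disjoint blocks of $q$ coordinates. For each polynomial $P$ of degree at most $m$ over $\mathbb F_q$, place the $r$th argument of $\eta_*$ at position $P(r)$ of block $r$.

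Two distinct placements share at most $m$ coordinates. Given those coordinates, the two functions are independent with mean zero, so they are orthogonal. Apply (13) with $F=q^{m+1}$ and $\epsilon_m=E\eta_*^2/2$. ∎
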